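\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Short Proofs for Non-Smooth and H\"older-Smooth\\ Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two guarantees of Lee, Ho-Nguyen and Lee for maximizing a
monotone up-concave function without a Lipschitz gradient:
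$(1-1/e)\OPT-\epsilon$ for continuous greedy and $(1/2)\OPT-\epsilon$ for
mirror-prox. We give short proofs of both, for the same algorithms, step sizes
and inexact oracles. For continuous greedy, the tangent at the end of each step
replaces the descent lemma. For mirror-prox, one application of the AM--GM
inequality handles all H\"older exponents, and the pigeonhole principle selects
a good iterate. The explicit mirror-prox bound was originally stated under an
assumption that is too weak. We prove it, with smaller constants, under the
assumption that its derivation uses. Under the stated assumption we prove it up
to a logarithmic factor, and we show that this factor cannot be removed in
general.
\end{abstract}

\section{Introduction.}

Continuous DR-submodular functions model diminishing returns in problems such
as budget allocation and influence maximization, and they include the
multilinear extensions of submodular set functions~\cite{bian,ccpv}. They are
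up-concave, that is, concave along nonnegative directions. Robust formulations
maximize the minimum of several such functions~\cite{wilder}. The minimum is
still up-concave, but it may have no gradient.

Lee, Ho-Nguyen and Lee~\cite{lhl} gave two main theorems for monotone
up-concave objectives whose first-order information is H\"older continuous with
exponent $\sigma$. Continuous greedy reaches the value $(1-1/e)\OPT-\epsilon$
in $O(\epsilon^{-1/\sigma})$ iterations when $\sigma>0$. Mirror-prox reaches
$\OPT/2-\epsilon$ in $O(\epsilon^{-2/(1+\sigma)})$ iterations, even in the
non-differentiable case $\sigma=0$. Their first proof integrates the gradient to
obtain a descent lemma and then unwinds a recursion with error terms. Their
second proof maximizes a family of auxiliary functions by calculus, with a case
distinction on the step length, and then estimates three sums that arise from a
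weighted average of the iterates. We show that these computations can be
avoided.

\paragraph{Our contributions.}
All proofs below are self-contained.
\begin{itemize}
\item We prove the continuous greedy theorem \cite[Theorem~1]{lhl}, with the
same error term, by one chain of four inequalities (Theorem~\ref{thm:cg}). Each
step moves in a nonnegative direction, so up-concavity already bounds its gain
from below. The argument works for any modulus of continuity.

\item We derive the mirror-prox theorem \cite[Theorem~2]{lhl} from a single
lemma (Theorem~\ref{thm:mp}). The H\"older estimate takes one line, and the
guarantee for the returned point needs no weighted averages or series
estimates.

\item We correct one hypothesis. The statement of \cite[Theorem~2]{lhl} bounds a
Bregman divergence at the first iterate, whereas its proof needs the bound at a
later iterate. With the printed hypothesis, the explicit inequality is false
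(Appendix~\ref{app}). Theorem~\ref{thm:mp} gives a valid bound under each of
the two hypotheses. The iteration complexity is unaffected.
\end{itemize}

\section{Related work.}

Continuous greedy was developed for matroid constraints by Calinescu et
al.~\cite{ccpv} and adapted to smooth DR-submodular functions by Bian et
al.~\cite{bian}. The analyses in \cite{bian,lhl} both use a descent lemma. The
tangent inequality that we use instead is standard; for example, it is part of
the definition of up-concavity in Pedramfar and Aggarwal~\cite{pa}. Badanidiyuru
and Vondr\'ak~\cite{bv} make a related use of the end point of a step, for a
different algorithm on set functions.

The factor $1/2$ comes from an inequality of Hassani et al.~\cite{hsk}, extended
to up-super-gradients in~\cite{lhl} and developed into a general reduction to
online linear optimization in~\cite{pa}. Mirror-prox and its one-step estimate
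are due to Nemirovski~\cite{nem}, and Adibi et al.~\cite{amh} applied it to
smooth submodular problems. Rakhlin and Sridharan~\cite{rs} analyzed it for
H\"older continuous gradients. Combining \cite{hsk} with \cite{rs} is the
shortest earlier route we know to the rate $O(\epsilon^{-2/(1+\sigma)})$. That
route treats a constant step size tuned to the horizon, one exponent and exact
gradients, while \cite{lhl} has decreasing step sizes, several exponents and
errors. Bounding a H\"older term by a quadratic plus a constant is also a known
device; see Nesterov~\cite{nes} and Stonyakin et al.~\cite[Lemma~1]{sto}. Our
mirror-prox proof thus uses classical ingredients. It is short because the step
sizes of~\cite{lhl} turn the H\"older term into a geometric mean, and because
only one good iteration is needed.

Orabona and P\'al~\cite{op} showed that mirror descent with varying step sizes
can have linear regret when the Bregman divergence is unbounded.
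Appendix~\ref{app} exhibits a related effect for a fixed objective, built from
the classical hard function of Nemirovski and Yudin~\cite{ny}.

\section{Problem setting.}

Let $\cX\subseteq\R^d_+$ be nonempty, bounded and convex, let
$F:\R^d_+\to\R$, and write $\OPT=\sup_{x\in\cX}F(x)$. We fix a norm $\|\cdot\|$
with dual norm $\|\cdot\|_*$. The optimizers requested by the algorithms are
assumed to exist, as they do when $\cX$ is closed. A point $x\in\cX$ is
\emph{$(\alpha,\epsilon)$-approximate} if $F(x)\ge\alpha\OPT-\epsilon$.

\begin{definition}
The function $F$ is \emph{monotone} if $x\le y$ implies $F(x)\le F(y)$, and
\emph{up-concave} if it is concave on every segment whose end points are
comparable. The set $\partial^\uparrow F(x)$ of \emph{up-super-gradients} at $x$
consists of the vectors $g$ such that $F(z)\le F(x)+g^\top(z-x)$ for all
$z\in\R^d_+$ with $z\ge x$ or $z\le x$.
\end{definition}

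If $F$ is differentiable and up-concave, then
$\nabla F(x)\in\partial^\uparrow F(x)$, because a concave function of one
variable lies below its tangents. Now let $F$ be monotone, $x,y\in\R^d_+$ and
$g\in\partial^\uparrow F(x)$. The choices $z=x+y$ and $z=x-y$ give the two
inequalities on which both proofs rest:
\begin{align}
F(y)-F(x)\le F(x+y)-F(x)&\le g^\top y,\label{eq:up}\\
F(x)-F(x-y)&\ge g^\top y\qquad\text{if }y\le x.\label{eq:down}
\end{align}

As in~\cite{lhl}, H\"older-smoothness is measured by a function
\begin{equation}\label{eq:h}
h(r)=\sum_{j\in[k]}\beta_jr^{\sigma_j},\qquad \beta_j>0,\quad 0\le\sigma_j\le1,
\end{equation}
where $0^0=1$. We put $\beta=\sum_j\beta_j$ and $\sigma=\min_j\sigma_j$.

In~\cite{lhl} the assumptions on $F$ are imposed on all of $\R^d$. We need them
only on $\R^d_+$, and we keep $F(0)$ in the bounds instead of assuming
nonnegativity. The distinction matters, since a function that is nonnegative and
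up-concave on all of $\R^d$ is constant.

\section{Continuous greedy method.}

Algorithm~\ref{alg:cg} is \cite[Algorithm~1]{lhl}, written in terms of the
points $z_t$ at which gradients are requested; in the notation used there,
$z_t=tx_t/T$. The output is the average of $v_1,\dots,v_T$, so it lies in $\cX$.

\begin{algorithm}[ht]
\caption{Continuous greedy.}\label{alg:cg}
\begin{algorithmic}
\STATE Set $z_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Obtain an estimate $g_t$ of $\nabla F(z_{t-1})$.
\STATE Choose $v_t\in\argmax_{v\in\cX}g_t^\top v$ and set $z_t=z_{t-1}+v_t/T$.
\ENDFOR
\RETURN $z_T$.
\end{algorithmic}
\end{algorithm}

The idea is that $g_t$ also estimates the gradient at the \emph{next} point
$z_t$, and by \eqref{eq:down} that gradient bounds the gain of the step from
below.

\begin{theorem}\label{thm:cg}
Let $F$ be differentiable, monotone and up-concave, with
$\|\nabla F(x)-\nabla F(y)\|_*\le h(\|x-y\|)$ for all $x,y\in\R^d_+$, where $h$
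is any nondecreasing function. Suppose that $\|x\|\le R$ on $\cX$ and that
$\|g_t-\nabla F(z_{t-1})\|_*\le\delta$ for all $t$. Then
\[
F(z_T)-F(0)\ge\Bigl(1-\frac1e\Bigr)\bigl(\OPT-F(0)\bigr)-E,
\qquad E:=2\delta R+R\,h(R/T).
\]
\end{theorem}

\begin{proof}
For every $y\in\cX$,
\begin{align*}
F(y)-F(z_{t-1})
&\le\nabla F(z_{t-1})^\top y
  &&\text{by \eqref{eq:up}}\\
&\le g_t^\top v_t+\delta R
  &&\text{by the choice of $v_t$}\\
&\le\nabla F(z_t)^\top v_t+E
  &&\text{as $\|g_t-\nabla F(z_t)\|_*\le\delta+h(R/T)$}\\
&\le T\bigl(F(z_t)-F(z_{t-1})\bigr)+E
  &&\text{by \eqref{eq:down} at $z_t$.}
\end{align*}
Taking the supremum over $y$, we see that $a_t:=\OPT-E-F(z_t)$ satisfies
$a_t\le(1-1/T)a_{t-1}$. Since $a_0\le\OPT-F(0)$ and $\OPT-F(0)\ge0$, it follows
that $a_T\le(\OPT-F(0))/e$. This is the claim.
\end{proof}

For $h$ as in \eqref{eq:h}, we have
$E=2\delta R+\sum_j\beta_jR^{1+\sigma_j}/T^{\sigma_j}$, which is exactly the
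error term of \cite[Theorem~1]{lhl}.

\begin{corollary}
In Theorem~\ref{thm:cg}, let $F(0)\ge0$, let $h$ be as in \eqref{eq:h} with
$\sigma>0$, and let $4\delta R\le\epsilon$. Then $O(\epsilon^{-1/\sigma})$
iterations suffice for a $(1-1/e,\epsilon)$-approximate solution.
\end{corollary}

\section{Mirror-prox method.}

Let $\Phi:\R^d\to\R$ be differentiable and $1$-strongly convex with respect to
$\|\cdot\|$. Its Bregman divergence and proximal map are
\[
V_v(z)=\Phi(z)-\Phi(v)-\nabla\Phi(v)^\top(z-v),\qquad
\Prox_v(\xi)=\argmin_{z\in\cX}\{\xi^\top z+V_v(z)\},
\]
and $V_v(z)\ge\frac12\|z-v\|^2$. The optimality condition for
$w=\Prox_v(-\xi)$ is the usual three-point inequality~\cite{ct}: for all
$z\in\cX$,
\begin{equation}\label{eq:three}
\xi^\top(z-w)\le\bigl(\nabla\Phi(w)-\nabla\Phi(v)\bigr)^\top(z-w)
=V_v(z)-V_w(z)-V_v(w).
\end{equation}
Algorithm~\ref{alg:mp} is \cite[Algorithm~2]{lhl} with the step sizes of
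\cite[Theorem~2]{lhl}.

\begin{algorithm}[ht]
\caption{Mirror-prox, with $T\ge2$ and
$\gamma_t=1/(\sqrt2\,\beta\,t^{(1-\sigma)/2})$.}\label{alg:mp}
\begin{algorithmic}
\STATE Set $v_1=\argmin_{x\in\cX}\Phi(x)$ and $T_0=\lfloor(T+1)/3\rfloor$.
\FOR{$t=1,\dots,T-1$}
\STATE Obtain $\tilde g_t$ and set $x_t=\Prox_{v_t}(-\gamma_t\tilde g_t)$.
\STATE Obtain $g_t$ and set $v_{t+1}=\Prox_{v_t}(-\gamma_tg_t)$.
\ENDFOR
\RETURN a point $\hat x$ of largest value among $x_{T_0},\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
The function $F$ is monotone, $\cX$ has diameter at most $D$, and $h$ is as in
\eqref{eq:h}. For each $t$ there are $g(x_t)\in\partial^\uparrow F(x_t)$ and
$g(v_t)\in\partial^\uparrow F(v_t)$ with
\[
\|g(x_t)-g(v_t)\|_*\le h(\|x_t-v_t\|),\qquad
\|g_t-g(x_t)\|_*\le\delta,\qquad
\|\tilde g_t-g(v_t)\|_*\le\delta.
\]
\end{assumption}

The following lemma says that $x_t$ has nearly half the value of $y$, unless
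iteration $t$ substantially decreases the divergence to $y$.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, for all $y\in\cX$ and all $t$,
\[
F(y)+F(0)-2F(x_t)\le\delta D+
\frac{V_{v_t}(y)-V_{v_{t+1}}(y)+\kappa_t}{\gamma_t},
\qquad\kappa_t:=\frac{1-\sigma}{2t}+4\gamma_t^2\delta^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:up} and \eqref{eq:down}, we have $F(y)-F(x_t)\le g(x_t)^\top y$ and
$F(x_t)-F(0)\ge g(x_t)^\top x_t$. Hence the left-hand side is at most
$g_t^\top(y-x_t)+\delta D$. With $r=\|x_t-v_t\|$ and $s=\|v_{t+1}-x_t\|$,
\begin{align*}
\gamma_tg_t^\top(y-x_t)
&=\gamma_tg_t^\top(y-v_{t+1})+\gamma_t\tilde g_t^\top(v_{t+1}-x_t)
  +\gamma_t(g_t-\tilde g_t)^\top(v_{t+1}-x_t)\\
&\le V_{v_t}(y)-V_{v_{t+1}}(y)-\tfrac12r^2-\tfrac12s^2
  +\gamma_th(r)s+2\gamma_t\delta s\\
&\le V_{v_t}(y)-V_{v_{t+1}}(y)-\tfrac12r^2+\gamma_t^2h(r)^2+4\gamma_t^2\delta^2.
\end{align*}
The first inequality applies \eqref{eq:three} to the first two terms, where
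$V_{v_t}(v_{t+1})$ cancels. The second uses $as\le a^2+s^2/4$ twice. Finally,
choose $j$ to maximize $r^{\sigma_j}$, so that $h(r)\le\beta r^{\sigma_j}$. Since
$t\ge1$ and $\sigma\le\sigma_j\le1$, the weighted AM--GM inequality gives
\[
2\gamma_t^2h(r)^2\le(1/t)^{1-\sigma_j}(r^2)^{\sigma_j}
\le\frac{1-\sigma}{t}+r^2.\qedhere
\]
\end{proof}

A nonnegative quantity cannot decrease by much in every iteration, and this
gives the theorem. We read $\delta^2/\sigma$ as $0$ if $\delta=0$, and as
$+\infty$ if $\sigma=0<\delta$.

\begin{theorem}\label{thm:mp}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(a)] If $V_{v_{T_0}}(y)\le\Omega$ for all $y\in\cX$, then the output of
Algorithm~\ref{alg:mp} satisfies
\[
\frac{\OPT+F(0)}2-F(\hat x)\le
\frac{\sqrt2\,\beta(\Omega+1)}{T^{(1+\sigma)/2}}+\frac{\delta D}2
+\frac{4\sqrt2\,\delta^2}{\beta\,T^{(1-\sigma)/2}}.
\]
\item[(b)] If $V_{v_1}(y)\le D$ for all $y\in\cX$ and the loop is run through
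$t=T$, then
\[
\frac{\OPT+F(0)}2-\max_{t\in[T]}F(x_t)\le
\frac{\beta\bigl(2D+(1-\sigma)(1+\ln T)\bigr)}{2\sqrt2\,T^{(1+\sigma)/2}}
+\frac{\delta D}2+\frac{\sqrt2\,\delta^2}{\sigma\beta\,T^{(1-\sigma)/2}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $y\in\cX$ and an interval $I\subseteq[T]$ with first element $p$. The
numerators in Lemma~\ref{lem}, for $t\in I$, add up to at most
$V_{v_p}(y)+\sum_{t\in I}\kappa_t$, so one of them is at most $1/|I|$ times this
nonnegative number. Applying the lemma at that iteration and using
$\gamma_t\ge\gamma_T$, we obtain
\begin{equation}\label{eq:pigeon}
\frac{F(y)+F(0)}2-\max_{t\in I}F(x_t)\le\frac{\delta D}2
+\frac{V_{v_p}(y)+\sum_{t\in I}\kappa_t}{2|I|\gamma_T}.
\end{equation}

For (a), take $I=\{T_0,\dots,T-1\}$. As $T/4\le T_0\le T/2$, we have
$|I|\ge T/2$ and $\kappa_t\le2/T+16\gamma_T^2\delta^2$ on $I$. The last term of
\eqref{eq:pigeon} is therefore at most
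$(\Omega+1)/(T\gamma_T)+8\gamma_T\delta^2$.

For (b), take $I=[T]$, for which
$\sum_t\kappa_t\le\frac12(1-\sigma)(1+\ln T)+2\delta^2T^\sigma/(\sigma\beta^2)$.
In both cases, substitute the value of $\gamma_T$ and take the supremum over $y$.
\end{proof}

For comparison, the inequality asserted in \cite[Theorem~2]{lhl} is
\begin{equation}\label{eq:printed}
\frac{\OPT}2-\max_{t\in[T]}F(x_t)\le
\frac{2\sqrt2\,\beta(D+2)}{T^{(1+\sigma)/2}}+\frac{\delta D}2
+\frac{4\sqrt2\,\delta^2}{\sigma\beta\,T^{(1-\sigma)/2}}.
\end{equation}
Its derivation uses nonnegativity of $F$ and sums over $t=T_0,\dots,T-1$. That
sum telescopes to $V_{v_{T_0}}(y)$, but $V_{v_1}(y)$ is written in its place and
bounded by $D$. When $V_{v_{T_0}}\le D$ on $\cX$ and $F(0)\ge0$, part (a) implies
\eqref{eq:printed}, with a smaller first term and without the factor $1/\sigma$.
Under the printed hypothesis $V_{v_1}\le D$, part (b) implies \eqref{eq:printed}
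whenever $F(0)\ge0$ and $(1-\sigma)(1+\ln T)\le6D+16$. This covers $\sigma=1$,
and every $\sigma$ when $T\le e^{15}$. Appendix~\ref{app} shows that some such
restriction is necessary.

Since $\nabla\Phi$ is continuous and $\cX$ is bounded, the constant
$\Omega=\sup_{x,y\in\cX}V_x(y)$ is finite and is always admissible in part (a).
The iteration complexity of~\cite{lhl} thus needs no additional assumption.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds, $F(0)\ge0$, $\epsilon\le1$, and
$\delta$ is at most a sufficiently small constant times $\epsilon$. Then
$O(\epsilon^{-2/(1+\sigma)})$ iterations of Algorithm~\ref{alg:mp} suffice for a
$(1/2,\epsilon)$-approximate solution, for every $\sigma\in[0,1]$.
\end{corollary}

\section{Robust DR-submodular maximization.}

Let $F(x)=\min_{p\in\cP}f(x,p)$, where each $f(\cdot,p)$ is nonnegative,
monotone, differentiable and up-concave, and $\|\nabla_xf(x,p)\|_*\le L$. If $p$
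attains the minimum at $x$ and $z$ is comparable with $x$, then
\[
F(z)\le f(z,p)\le F(x)+\nabla_xf(x,p)^\top(z-x).
\]
Hence $\nabla_xf(x,p)\in\partial^\uparrow F(x)$, and these vectors satisfy
Assumption~\ref{ass} with $h\equiv2L$ and $\delta=0$. Theorem~\ref{thm:mp}(a)
now gives \cite[Theorem~3]{lhl}, with the constant $24$ reduced to $2\sqrt2$.

\begin{corollary}
If $V_x(y)\le\Omega$ for all $x,y\in\cX$, then Algorithm~\ref{alg:mp}, run with
these vectors, returns a point $\hat x$ with
$F(\hat x)\ge\OPT/2-2\sqrt2\,L(\Omega+1)/\sqrt T$.
\end{corollary}

\appendix
\section{Necessity of the logarithmic factor.}\label{app}

This appendix justifies the correction to \cite[Theorem~2]{lhl}. It is not used
in the proofs above.

\begin{proposition}
For every sufficiently large $T$ there is an instance satisfying
Assumption~\ref{ass} with $D=3$, $h\equiv2$, $\delta=0$ and $V_{v_1}\le D$ on
$\cX$, in which $F$ is concave and monotone on $\R^d$, nonnegative on $\R^d_+$,
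and
\[
\frac{\OPT}2-\max_{t\in[T]}F(x_t)\ge\frac{\ln T}{800\sqrt T}.
\]
In particular, \eqref{eq:printed} fails for large $T$. It also fails for some
instances with $F$ differentiable and $\sigma>0$.
\end{proposition}

\begin{proof}
We use the Euclidean norm and variables $(u,b)$, where $u=(u_0,\dots,u_T)$ and
$b\in\R$. Put $\lambda=\ln T/(40\sqrt T)$ and
\[
\cX=\{(u,b)\ge0:\tfrac12\|u\|^2+b\le1\},\qquad
F(u,b)=\min_iu_i+\lambda b.
\]
Let $\Phi(u,b)=\frac12\|u\|^2+\varphi(b)$, where $\varphi(b)=\frac12(Tb-1)^2$ for
$b\le1/T$ and $\varphi(b)=\frac12(b-1/T)^2$ for $b\ge1/T$. Then $\Phi$ is
differentiable and $1$-strongly convex, $v_1=(0,1/T)$, and
$V_{v_1}=\Phi\le3/2$ on $\cX$. The diameter of $\cX$ is at most $\sqrt5$, and
$\OPT\ge F(0,1)=\lambda$. The step sizes are $\gamma_t=1/\sqrt{8t}$.

Take $\tilde g_t=(e_0,\lambda)$ and $g_t=(e_t,\lambda)$. By the KKT conditions,
the point $(u',b')=\Prox_{(u,b)}(-\gamma(e_i,\lambda))$ satisfies
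\begin{equation}\label{eq:kkt}
u'=\frac{u+\gamma e_i}{1+\mu},\qquad
\varphi'(b')=\max\{\varphi'(b)+\gamma\lambda-\mu,\,-T\},
\end{equation}
where $\mu\ge0$ is the multiplier of the quadratic constraint and
$-T=\varphi'(0)$. By induction, the $u$-parts of $v_t$ and $x_t$ have supports
$\{1,\dots,t-1\}$ and $\{0,\dots,t-1\}$, respectively. So $\tilde g_t$ and $g_t$
are exact supergradients at $v_t$ and $x_t$, at distance $\sqrt2$ from each
other. Moreover, $F(x_t)=\lambda b_t$, where $b_t$ is the last coordinate of
$x_t$.

Consider the $t$ steps $v_1\to\dots\to v_t\to x_t$, whose step sizes are
$\gamma_1,\dots,\gamma_t$. Each adds a new coordinate to the support, and
$\|u\|^2+\gamma^2\le5/2$ throughout. Hence each satisfies
\[
\|u'\|^2=\frac{\|u\|^2+\gamma^2}{(1+\mu)^2}
\ge(\|u\|^2+\gamma^2)(1-2\mu)\ge\|u\|^2+\gamma^2-5\mu.
\]
As $\|u\|^2\le2$ on $\cX$, the $t$ multipliers add up to at least
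$(\ln t)/40-2/5$. Also $\gamma_1+\dots+\gamma_t\le\sqrt t$. If the value $-T$ is
attained in \eqref{eq:kkt} along these steps, then
$\varphi'(b_t)\le-T+\lambda\sqrt T<0$. Otherwise,
\[
\varphi'(b_t)\le\lambda\sqrt t-\frac{\ln t}{40}+\frac25\le\lambda+\frac25,
\]
because $\lambda\sqrt t-(\ln t)/40$ is convex in $\ln t$, equals $\lambda$ at
$t=1$, and vanishes at $t=T$. In both cases $b_t\le1/T+\lambda+2/5\le9/20$ for
large $T$. Thus $\OPT/2-F(x_t)\ge\lambda/20$ for all $t\in[T]$, as claimed. The
right-hand side of \eqref{eq:printed} is only $20\sqrt2/\sqrt T$.

For the last assertion, fix $T$ for which \eqref{eq:printed} fails. Replace
$\min_iu_i$ by $\min_i(u_i+(i+1)\rho)$. For small $\rho>0$, this minimum is
attained only at $i=0$ at each $v_t$ and only at $i=t$ at each $x_t$, with margin
at least $\rho$. Now convolve this term with a smooth probability density
supported in the ball of radius $\rho/4$. The new objective is concave, monotone,
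nonnegative on the orthant, and within $(T+2)\rho$ of $F$. Its gradient equals
$\tilde g_t$ near $v_t$ and $g_t$ near $x_t$. Fix $\rho$ so small that
\eqref{eq:printed} still fails.

The new gradient is Lipschitz, with some constant $M$, and its $u$-part lies in
the unit simplex. Gradients at distance $r$ therefore differ by at most
$\min\{\sqrt2,Mr\}\le(\sqrt2)^{1-\sigma}(Mr)^\sigma$, which is at most
$2r^\sigma$ for all small $\sigma>0$. Run the algorithm with $h(r)=2r^\sigma$. As
$\sigma\downarrow0$, the step sizes converge to those above, and so do the
finitely many iterates, by continuity of $\Prox$ and of the gradient. The
right-hand side of \eqref{eq:printed} converges as well, so the violation
persists for small $\sigma>0$.
\end{proof}

\end{document}
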